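# Template shape estimation: the asymptotic bias at and near singular shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A template shape is usually estimated by the Fréchet mean in the quotient of a Riemannian manifold by an isometric group action. Miolane, Holmes and Pennec showed that, for a fixed principal template and noise level $\sigma$, the asymptotic bias is $-\frac{\sigma^2}{2}H+O(\sigma^4)$, where $H$ is the mean curvature vector of the template's orbit. We remove the assumption that the template is principal. For every template the bias is $\sigma\kappa v-\frac{\sigma^2}{2}H+O(\sigma^3/\rho^2)$. Here $\kappa$ is an explicit Gaussian width that is nonzero exactly at singular shapes, $v$ is a unit vector that breaks the template's symmetry, and $\rho$ is the distance to the more symmetric shapes. The remainder is uniform and of optimal order. We also compute the $\sigma^3$ term at singular templates, expand the bias to all orders at principal templates with an explicit $\sigma^4$ term, and describe the transition between the two regimes.

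## Introduction

Anatomists, structural biologists and signal analysts often summarize a sample by registering the observations to one another and averaging them. The output estimates a *template shape*. Geometrically, it is a Fréchet mean in the quotient $Q=M/G$ of the space of objects by the group of registrations. Miolane, Holmes and Pennec [11] found that noise of level $\sigma$ biases this estimator even with infinitely many data:

$$\operatorname{Bias}(\hat Y,Y)=-\frac{\sigma^2}{2}H+O(\sigma^4).\tag{1}$$

Their theorem assumes that the template $Y$ is *principal*, that is, no more symmetric than a generic object.

Many natural templates are more symmetric than that: a straight chain of landmarks, a periodic signal, a molecule with a symmetry axis. They are singular points of $Q$. Formula (1) does not apply to them. It does not apply to templates that approach them either, because its remainder is not uniform. The authors of [11] list this first among the limitations of their result. This paper treats both cases.

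### Related work

**Shapes of landmarks.** Kendall [7] introduced the shape spaces of landmarks. The consistency of Procrustes estimators in these spaces is studied in [8, 9].

**Linear actions.** Devilliers, Allassonnière, Trouvé and Pennec [3] prove inconsistency for isometric actions on Hilbert spaces. They solve the exchange of two coordinates exactly, and find a bias linear in $\sigma$ at the fixed points. In [4] they show that the size of the bias is within $2\|Y\|$ of a constant times $\sigma$, which settles the null template and the large-noise limit. Our $\kappa$ is their constant, computed for the slice representation. More recently, Yin and Ling [15] described the average of pure noise aligned on a prescribed point cloud. Zheng and Zhang [16] determined the exponentially small gain from aligning an aperiodic signal by cyclic shifts. These works do not expand the bias along a singular orbit of positive dimension or on a curved manifold.

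**Abstract shape spaces.** Huckemann [6] shows, for compact groups, that Fréchet means of absolutely continuous laws are principal. A singular template is therefore never recovered, but this result does not measure the error. For small noise on manifolds, the closest result is (1), with the example $\mathbb R^m/SO(m)$ at the origin, also in [11]. Pennec [14] expands a different bias, caused by finite samples. Lytchak and Thorbergsson [10] study the blow-up of the curvature of $Q$ by reduction to linear models, an idea that we borrow for our uniform estimates.

### Contributions and outline

**Contributions.** We make three contributions.

1. We expand the bias at every template through order $\sigma^3$ (Theorem 2). At a singular template a term of order $\sigma$ appears, and the mean curvature term of (1) survives unchanged.
2. At principal templates we extend (1) to all orders, compute the $\sigma^4$ term, and bound the remainder uniformly in terms of the distance to the singular shapes (Theorem 3).
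3. We treat templates within $O(\sigma)$ of a more symmetric shape (Theorem 4). This covers every way in which a template can move in a compact set as $\sigma\to0$ (Corollary 5).

**Outline.** Section 1 sets up the geometry and the model. Section 2 states the results. Section 3 applies them to concrete shape spaces. The proofs are in the appendices.

## 1. Geometry of template shape estimation

### 1.1 Two running examples

In the *sphere example*, taken from [11], $SO(2)$ rotates $S^2$ about its axis. The shape is the colatitude $\theta$, and the two poles are singular.

In the *landmark example*, $\ell+1\ge3$ centered landmarks in space form a matrix in $\mathbb R^{3\times\ell}$, on which $SO(3)$ acts from the left. Collinear configurations are singular, since they are fixed by the rotations about their line.

### 1.2 Differential geometry of shapes

Let $M$ be a connected complete Riemannian manifold of finite dimension, with distance $d$. A Lie group $G$ acts on it smoothly, properly and isometrically. The shape space $Q=M/G$ has distance $d_Q([x],[z])=\min_g d(gx,z)$.

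**Every shape has a slice.** Fix $P\in M$. Let $K=G_P$ be its compact isotropy group, $T$ the tangent space of its orbit, and $V=T^\perp$. The group $K$ acts orthogonally on $V$. We write

$$V=V_0\oplus V_1,\qquad w=w_0+w_1,$$

where $V_0$ is the space of $K$-fixed vectors and $V_1$ is its orthogonal complement.

We use the slice theorem and its standard consequences [1, 13]:

- For small $w,w'\in V$, we have $g\operatorname{Exp}_Pw=\operatorname{Exp}_Pw'$ if and only if $g\in K$ and $gw=w'$.
- A compact set meets finitely many orbit types, and finitely many representations $(K,V)$ up to isomorphism.
- $P$ is principal if and only if $V_1=0$. We call all other points singular.

**Every shape has a scale.** Set

$$\rho(P)=\min\big\{1,\ \operatorname{dist}(P,\{x:G_x\supsetneq G_P\})\big\}.$$

This is positive by the slice theorem. If $P$ is principal, $G_P$ fixes every geodesic from $P$ normal to the orbit. In that case $\rho(P)$ is the distance to the singular shapes, capped at $1$.

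**Curvature.** Let $h$ be the second fundamental form of the orbit at $P$. Put $h_w=\langle h(\cdot,\cdot),w\rangle$, with Hilbert–Schmidt norm $|h_w|$. The mean curvature vector $H=\operatorname{tr}h$ is fixed by $K$, so $H\in V_0$.

We sign the curvature tensor of $M$ so that $R(u,w,w,u)$ is the sectional curvature of an orthonormal pair. Put $\operatorname{Ric}_T(w)=\sum_iR(e_i,w,w,e_i)$ for an orthonormal basis $(e_i)$ of $T$.

Fix an inner product on the Lie algebra $\mathfrak g$ and average it over $\operatorname{Ad}K$. Let $\mathfrak m$ be the orthogonal complement of the Lie algebra $\mathfrak k$ of $K$. Each $u\in T$ is the value at $P$ of the Killing field $u^*$ of a unique $\hat u\in\mathfrak m$. For $w,z\in V$ define

$$\langle A(w,z),u\rangle=\langle\nabla_wu^*,z\rangle\quad(u\in T),\qquad q(w,z)=\tfrac13R(w,z,z,w)+|A(w,z)|^2 .$$

Then $q(kw,kz)=q(w,z)$ for $k\in K$. At a principal point, $3q$ is the curvature of $Q$, by O'Neill's formula [12].

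### 1.3 The generative model

The data are independent copies of $\operatorname{Exp}_{gY}(\varepsilon)$, with a random pose $g$ and isotropic noise $\varepsilon$. The law of their shape does not depend on $g$, so we take $X=\operatorname{Exp}_Y(\varepsilon)$. We allow two Gaussian models, indexed by $\lambda$:

- $\lambda=0$: $\varepsilon\sim N(0,\sigma^2I)$ in $T_YM$.
- $\lambda=1$: $X$ has density proportional to $e^{-d(X,Y)^2/2\sigma^2}$, and $\varepsilon=\operatorname{Log}_YX$. In this case we assume that the Ricci curvature of $M$ is bounded below.

The proofs in [11] use the second model.

### 1.4 Estimating the template shape

As the sample grows, the cluster points of the sample Fréchet means almost surely minimize [17]

$$F(Z)=\mathbb E\,d_Q([X],[Z])^2 .$$

Minimizers exist because $F$ is continuous and coercive on the proper metric space $Q$. We let $\hat Y$ be any one of them. With $P=Y$, the *asymptotic bias* $\operatorname{Bias}(\hat Y,Y)$ is a shortest $b\in V$ such that $[\operatorname{Exp}_Yb]=[\hat Y]$. Thus $|b|=d_Q([Y],[\hat Y])$. For small $\sigma$, the vector $b$ is determined by $\hat Y$ up to $K$.

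We compare this problem with its flat analogue in $V/K$. Let $\xi$ be a standard Gaussian vector in $V$. For $y\in V$ and $v\in V_1$, put

$$S(w,z)=\max_{k\in K}\langle kw,z\rangle,\qquad \omega_y(v)=\mathbb E\,S(y+\xi,v),\qquad \kappa(y)=\max_{v\in V_1,\,|v|=1}\omega_y(v).$$

The Fréchet function of $y+\xi$ in $V/K$ is a constant plus $|\zeta_0-y_0|^2+|\zeta_1|^2-2\omega_y(\zeta_1)$. Minimizing along rays, as in [4], shows that its minimizers are the points $y_0+\kappa(y)v$, where the unit vector $v$ maximizes $\omega_y$.

We write $\omega=\omega_0$ and $\kappa=\kappa(0)$, and let $\mathcal V$ be the set of unit maximizers of $\omega$. If $V_1=0$, we set $\kappa(y)=0$ and $v=0$.

## 2. Quantification of the asymptotic bias

### 2.1 Asymptotic bias on the examples

In the sphere example, (1) gives the bias $\frac{\sigma^2}{2}\cot\theta$, which diverges at the pole. At the pole itself the observed colatitude is essentially the norm of a planar Gaussian vector, so the bias is asymptotic to $\sqrt{\pi/2}\,\sigma$.

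A collinear configuration combines the two effects. Its orbit is a sphere, whose curvature lengthens the estimate at order $\sigma^2$. Meanwhile the rotations about its line register pure noise, which thickens the estimate at order $\sigma$. We show that such a splitting always holds.

### 2.2 Asymptotic bias in the general case

Fix a compact set $\mathcal C\subset M$ and a number $\Lambda\ge0$. The constants $c,C$, and those implied by $O(\cdot)$, depend only on the manifold, the action, $\mathcal C$, $\Lambda$ and the integers $p,J$ below. They do not depend on $P$, $Y$, $\sigma$ or the choice of $\hat Y$. All tensors, and $\rho$, are evaluated at $P$.

Define a quadratic form on $V$ by

$$B(w)=\tfrac12|h_w|^2+\tfrac13\operatorname{Ric}_T(w)+\tfrac\lambda3\operatorname{Ric}(w,w).$$

We first extend the density expansion of [11] to singular shapes.

**Theorem 1 (Law of the shapes).** *Let $P\in\mathcal C$, $\sigma\le c\rho$, and $Y=\operatorname{Exp}_P(\sigma y)$ with $y\in V$, $|y|\le\Lambda$. Let $w\in V$ be a shortest vector with $[\operatorname{Exp}_Pw]=[X]$. For every measurable $K$-invariant $f$ with $|f(x)|\le(1+|x|)^p$,*

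$$\mathbb Ef(w/\sigma)=\mathbb E\Big[f(y+\xi)\big(1-\tfrac\sigma2\langle H,\xi\rangle\big)\Big]+O(\sigma^2/\rho^2).\tag{2}$$

*If $y=0$, then*

$$\mathbb Ef(w/\sigma)=\mathbb E\Big[f(\xi)\Big(1-\tfrac\sigma2\langle H,\xi\rangle+\tfrac{\sigma^2}8\big(\langle H,\xi\rangle^2-|H|^2\big)-\tfrac{\sigma^2}2\big(B(\xi)-\operatorname{tr}B\big)\Big)\Big]+O(\sigma^3/\rho^3).\tag{3}$$

*Proof.* See Appendix C. ∎

For $v\in\mathcal V$, let $\xi^v=k\xi$, where $k$ maximizes $\langle k\xi,v\rangle$. Almost surely $k$ is unique up to the isotropy group of $v$ (Appendix D.3). We may therefore define

$$\beta(v)=\mathbb E\big[(B(\xi)-\operatorname{tr}B)\,S(\xi,v)\big],\qquad \gamma(v)=\mathbb E\,q(\xi^v,v),\qquad \tau(v)=\tfrac12\,\mathbb E\big[\partial_zq(\xi^v,v)\big]_0 .$$

Here $\partial_z$ is the gradient in the second argument, and the subscript $0$ denotes projection on $V_0$.

**Theorem 2 (Bias at every template).** *Let $Y=P\in\mathcal C$ be principal or singular.*

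*(a) If $\sigma\le c\rho$, every Fréchet mean satisfies*

$$\boxed{\operatorname{Bias}(\hat Y,Y)=\sigma\kappa\,v-\frac{\sigma^2}{2}H+O\Big(\frac{\sigma^3}{\rho^2}\Big).}\tag{4}$$

*If $Y$ is principal, the first term is zero. If $Y$ is singular, then $\kappa\ge\sqrt{2/\pi}$, and $v=b_1/|b_1|$ satisfies $\omega(v)\ge\kappa-C\sigma^2/\rho^2$. In the singular case $d_Q([Y],[\hat Y])=\kappa\sigma+O(\sigma^3/\rho^2)$.*

*(b) Fix a singular $Y$ and let $\sigma\to0$. Then $\omega(v)=\kappa-o(\sigma^2)$. Along any sequence on which $v\to v_*$, the limit $v_*$ minimizes $\beta-\kappa\gamma$ over $\mathcal V$, and*

$$\operatorname{Bias}(\hat Y,Y)=\sigma\kappa\,v-\frac{\sigma^2}{2}H+\sigma^3\Big[\Big(\kappa\gamma(v_*)-\tfrac12\beta(v_*)\Big)v+\kappa\,\tau(v_*)\Big]+o(\sigma^3).\tag{5}$$

*Proof.* See Appendix D. ∎

The first two terms of (4) are orthogonal. The first breaks the symmetry of the template and depends only on the representation $(K,V)$. The second preserves that symmetry. When several directions maximize $\omega$, part (b) says how curvature selects among them.

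Near a principal template, $Q$ is a Riemannian manifold and $H$ descends to a vector field on it. We let $w$ be the $V$-valued function $x\mapsto\operatorname{Log}_{[Y]}[x]$ on a neighborhood of $Y$ in $M$. A superscript $Q$ marks objects computed in $Q$, and $\Delta^Q=\operatorname{tr}(\nabla^Q)^2$.

**Theorem 3 (Principal templates, to all orders).** *Let $Y=P\in\mathcal C$ be principal. There are vectors $b^{(2i)}\in V$ such that, for every $J\ge1$ and $\sigma\le c\rho$,*

$$\operatorname{Bias}(\hat Y,Y)=\sum_{i=1}^J\sigma^{2i}b^{(2i)}+O\Big(\frac{\sigma^{2J+2}}{\rho^{2J+1}}\Big).$$

*The first two are $b^{(2)}=-H/2$ and*

$$b^{(4)}=\frac18\Big(\nabla^Q_HH-\Delta^QH-\operatorname{Ric}^QH\Big)-\frac{\nabla^Q\operatorname{Scal}^Q}{24}+\frac{1-4\lambda}{24}\nabla\operatorname{Scal}+\frac{1-2\lambda}{12}\langle\operatorname{Ric},\nabla^2w\rangle .\tag{6}$$

*Proof.* See Appendix E. ∎

It remains to treat the case where $\sigma$ is not small compared with $\rho(Y)$. We then expand around a more symmetric point $P$.

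**Theorem 4 (Templates near a singular shape).** *Let $P,\sigma,y,Y$ be as in Theorem 1. Let $b\in V$ be a shortest vector with $[\operatorname{Exp}_Pb]=[\hat Y]$. Then*

$$b=\sigma\big(y_0+\kappa(y)v\big)-\frac{\sigma^2}2H+O(\sigma^3/\rho^2).$$

*If $P$ is singular, $v=b_1/|b_1|$ satisfies $\omega_y(v)\ge\kappa(y)-C\sigma^2/\rho^2$.*

*Proof.* See Appendix D. ∎

**Corollary 5.** *Let $Y_n\in\mathcal C$ and $\sigma_n\to0$. Along a subsequence, $[Y_n]=[\operatorname{Exp}_{P_n}(\sigma_ny_n)]$ with $P_n$ in a compact set, $y_n$ bounded and $\sigma_n/\rho(P_n)\to0$. Theorem 4 then applies with error $o(\sigma_n)$. Along a further subsequence,*

$$d_Q([Y_n],[\hat Y_n])/\sigma_n\longrightarrow\min_{k\in K}|ky-\zeta|,$$

*where $(K,V)$ is a slice representation of the action, $y\in V$, and $\zeta$ is a Fréchet mean of $y+\xi$ in $V/K$.*

*Proof.* See Appendix D.4. ∎

### 2.3 Limitations and extensions

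**Beyond near-optimal directions.** In (4) and (5), $v$ depends on $\sigma$ and is located through the value of $\omega(v)$. Suppose that $\kappa-\omega(v)\ge c\operatorname{dist}(v,\mathcal V)^2$ on the unit sphere of $V_1$. Then part (b) gives $\operatorname{dist}(v,\mathcal V)=o(\sigma)$, so the bias is $\sigma\kappa v'-\frac{\sigma^2}2H+o(\sigma^2)$ with $v'\in\mathcal V$. We do not prove this quadratic growth for general representations. We also do not claim that $\hat Y$ is unique, or that the $o(\sigma^3)$ in (5) is uniform in $Y$.

**Beyond small isotropic noise.** Large noise, anisotropic noise and infinite-dimensional spaces are outside the scope of these results.

## 3. Applications to concrete shape spaces

### 3.1 Collinear landmarks

Let $E_{ij}$ be the elementary matrices. After orthogonal changes of coordinates on both sides, a collinear template is $Y=aE_{11}$ with $a>0$. The space $T$ is spanned by $E_{21}$ and $E_{31}$, and $V_0$ is the first row. The remaining entries form $V_1\cong\mathbb C^{\ell-1}$, on which $K=SO(2)$ acts by complex scalars. Hence $S(\xi,v)=|\langle\xi,v\rangle_{\mathbb C}|$, every direction is optimal, and $\kappa=\sqrt{\pi/2}$.

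The element of $\mathfrak m$ attached to $E_{i1}$ is $(E_{i1}-E_{1i})/a$. This gives

$$h(u,u)=-\frac{|u|^2}aE_{11},\qquad \langle A(w,z),E_{i1}\rangle=\frac1a\sum_j(w_{1j}z_{ij}-w_{ij}z_{1j}).$$

The first row of $\xi^v$ is standard Gaussian and independent of its $V_1$ component. Therefore $\beta=0$, $\tau=0$ and $\gamma=a^{-2}$, and

$$\operatorname{Bias}(\hat Y,Y)=\sqrt{\frac\pi2}\,\Big(\sigma+\frac{\sigma^3}{a^2}\Big)v+\frac{\sigma^2}{a}E_{11}+o(\sigma^3).$$

Since $\rho=a$ for $a\le1$, the remainder in (4) cannot be improved.

Now restrict to the unit sphere of $\mathbb R^{3\times\ell}$, whose quotient is Kendall's shape space. There $h=0$, $\dim V=3\ell-3$, and $A$ is as above with $a=1$. We get $\tau=0$ and $B(w)=\frac13(2+\lambda(3\ell-2))|w|^2$. Homogeneity of $S$ gives $\mathbb E[(|\xi|^2-\dim V)S(\xi,v)]=\kappa$. Also $\gamma=\frac13(3\ell-5)+1$. Thus

$$d_Q([Y],[\hat Y])=\sqrt{\frac\pi2}\,\Big(\sigma+\Big(\ell-1-\frac{\lambda(3\ell-2)}6\Big)\sigma^3\Big)+o(\sigma^3).$$

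### 3.2 Curvature selects the direction

Let $G$ be generated by an isometric involution with an isolated fixed point $Y$, and take $\lambda=0$. Then $K$ acts on $T_YM$ by $\pm1$, and $\omega=\sqrt{2/\pi}$ on the whole unit sphere. We find $\beta=0$ and $\gamma(v)=\frac13\operatorname{Ric}(v,v)$. By Theorem 2(b), every limiting direction of the bias is an eigenvector for the largest Ricci eigenvalue at $Y$.

### 3.3 Principal templates

For rotations of the plane and a template of radius $r$, Theorem 3 gives $\frac{\sigma^2}{2r}+\frac{\sigma^4}{8r^3}+\cdots$. So the uniform remainder $O(\sigma^4/\rho^3)$ for (1) is optimal. In the sphere example,

$$b^{(4)}=\frac{\cot\theta}{8\sin^2\theta}+\frac{1-2\lambda}{12}\cot\theta .$$

A minimal orbit can still be biased. On a surface of revolution $dr^2+e^{2\varphi(r)}d\phi^2$, at a parallel where $\varphi'=0$, we have $H=0$. Formula (6) then gives the bias $\frac{1+8\lambda}{24}\varphi'''\sigma^4+O(\sigma^6)$.

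## Conclusion

The mean curvature formula of [11] is the symmetry-preserving part of an expansion that holds at every template. At singular templates it is accompanied by a larger, symmetry-breaking term, which is determined by the slice representation. The accuracy of the expansion is governed by the ratio $\sigma/\rho$. When that ratio is not small, one passes to the slice of a more symmetric shape.

## Appendix A. Notation

Except where stated, we fix $P\in\mathcal C$ and divide all distances by $\rho=\rho(P)$. The noise level becomes $s=\sigma/\rho\le c$. An error $O(s^i)$ on a tangent vector corresponds to $O(\sigma^i/\rho^{i-1})$ in the original metric.

We write $O(s^\infty)$ for a term that is $O(s^i)$ for every $i$. We write $O_i$ for a smooth function that vanishes to order $i$ at the origin and has uniformly bounded derivatives. The symbol $\operatorname{Exp}$ means $\operatorname{Exp}_P$.

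Let $j$ be the Jacobian of the exponential map. We use the standard expansions (see [2])

$$d(\operatorname{Exp}x,\operatorname{Exp}z)^2=|x-z|^2-\tfrac13R(x,z,z,x)+O_5,\tag{7}$$

$$\log j(x)=-\tfrac16\operatorname{Ric}(x,x)-\tfrac1{12}(\nabla_x\operatorname{Ric})(x,x)+O_4.\tag{8}$$

The noise $\varepsilon$ has density proportional to $e^{-|\varepsilon|^2/2s^2}j(\varepsilon)^\lambda$. When $\lambda=1$, it is restricted to the inside of the cut locus, where Bishop's comparison theorem gives $j(\varepsilon)\le e^{C|\varepsilon|}$. Put $\Omega=\{|\varepsilon|\le s^{3/4}\}$ and $\mathbb E'[\,\cdot\,]=\mathbb E[1_\Omega\,\cdot\,]$. In both models, for every $p$,

$$\mathbb E|\varepsilon|^p=O(s^p),\qquad \mathbb E\big[1_{\Omega^c}(1+|\varepsilon|/s)^p\big]=O(s^\infty).\tag{9}$$

## Appendix B. Preliminaries

### B.1 A transformation that almost fixes a point is close to its isotropy group

Give $G$ a right-invariant Riemannian metric, and put $\delta(g,L)=\min\{1,\operatorname{dist}(g,L)\}$ for a subgroup $L$. For $u\in T$ and $w\in V$, define

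$$\Phi(u,w)=\exp(\hat u)\cdot\operatorname{Exp}w .$$

Its differential at the origin is the identity, so $\Phi$ is a chart near $P$. In this subsection distances are not rescaled.

**Lemma 6.** *For all $P\in\mathcal C$ and $g\in G$, we have $\rho(P)\,\delta(g,G_P)\le C\,d(gP,P)$.*

*Proof.* We use induction on $\dim M$, for all groups at once. In dimension zero we include the two-point sphere, and the claim is clear. By compactness it suffices to work near a fixed point $P_0$, to which $K,V,\Phi$ now refer.

Let $y=y_0+tv\in V$, with $t>0$ and $v$ on the unit sphere of $V_1$. Let $\rho'$ be the scale for the action of $K$ on that sphere. The induction hypothesis gives

$$\rho'(v)\,\delta(k,K_v)\le C|kv-v|\qquad(k\in K).$$

There is a $y'$ with $K_{y'}\supsetneq K_y=K_v$, $|y'|\le|y|$ and $|y-y'|\le2t\rho'(v)$. Indeed, take $y'=y_0$ if $\rho'(v)=1$, and otherwise take $y'=y_0+tv'$ with $v'$ given by the definition of $\rho'$.

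For small $y$, the point $P=\operatorname{Exp}_{P_0}y$ has isotropy group $K_y$, and $\rho(P)\le C|y-y'|$. Hence

$$\rho(P)\,\delta(k,G_P)\le C|ky-y|\qquad(k\in K).$$

This also holds when $t=0$, since the left side then vanishes.

Now let $g\in G$. As $\rho\delta\le1$, we may assume that $d(gP,P)$ is small. Then $gP=\Phi(u,w)$ with $|u|+|w-y|\le Cd(gP,P)$. By the slice theorem, $k=\exp(-\hat u)g$ lies in $K$ and $w=ky$. Since $\delta(g,G_P)\le C|u|+\delta(k,G_P)$, the claim holds at $P$.

Finally, every point near $P_0$ has the form $g_0\operatorname{Exp}_{P_0}y$ with $g_0$ in a fixed compact set. Conjugation by $g_0$ changes $\delta$ by a bounded factor. ∎

### B.2 A uniform chart at scale $\rho$

**Lemma 7.** *There is $r>0$, independent of $P\in\mathcal C$, such that the following hold in the rescaled metric.*

1. *$\Phi$ is a diffeomorphism from $\{|u|,|w|<r\}$ onto a set containing a ball of uniform radius around $P$.*
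2. *In normal coordinates, the derivatives of each order of $\Phi$, of $\Phi^{-1}$ and of the metric are uniformly bounded.*
3. *Two points $\Phi(u,w)$ and $\Phi(u',w')$ of the chart have the same shape if and only if $w'\in Kw$.*

*Proof.* By properness, the groups $G_P$ for $P\in\mathcal C$ lie in one compact subset of $G$. The averaged inner products on $\mathfrak g$ are therefore uniformly equivalent. Apply Lemma 6 to $\exp(t\hat u)$ and let $t\to0$. This gives $|\hat u|\le C|u|$, with $|u|$ measured in the rescaled metric.

In the original normal coordinates, put $\alpha(\eta,x)=\operatorname{Log}_P(\exp(\eta)\operatorname{Exp}_Px)$. This map has uniformly bounded derivatives on a uniform neighborhood of $0$, and $\partial_x\alpha(0,x)=I$. If $\eta^*$ is the Killing field of $\eta$, differentiating $t\mapsto\exp(t\eta)P$ gives

$$\alpha(\eta,0)=\int_0^1\partial_x\alpha(t\eta,0)\,\eta^*(P)\,dt=\big(I+O(|\eta|)\big)\eta^*(P).\tag{10}$$

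In rescaled normal coordinates we therefore have

$$\Phi(u,w)=\rho^{-1}\alpha(\hat u,\rho w)=\int_0^1\big[\partial_x\alpha(t\hat u,0)\,u+\partial_x\alpha(\hat u,t\rho w)\,w\big]\,dt .$$

The right side has uniformly bounded derivatives. So does the rescaled metric, since $\rho\le1$. The inverse function theorem gives statements 1 and 2.

For statement 3, sufficiency is clear. For necessity, suppose that $g\operatorname{Exp}w=\operatorname{Exp}w'$ with $|w|,|w'|<r$. Then $d(gP,P)\le2r$ in the rescaled metric, so $\delta(g,K)\le Cr$ by Lemma 6. The map $(\eta,\eta')\mapsto\exp\eta\exp\eta'$ on $\mathfrak m\times\mathfrak k$ is uniformly invertible near $0$. Hence $g=\exp(\eta)k$ with $k\in K$, $\eta\in\mathfrak m$ and $|\eta|\le Cr$.

By (10), $u''=\eta^*(P)$ has rescaled length at most $4r$. Now $\Phi(u'',kw)=\Phi(0,w')$. After decreasing $r$, injectivity gives $w'=kw$. ∎

### B.3 The distance between shapes

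Put $D(u,w,z)=d(\Phi(u,w),\operatorname{Exp}z)^2$. Integrating the Killing field $u^*$ in normal coordinates gives

$$\Phi(u,w)=u+w+\nabla_wu^*+\tfrac12\nabla_uu^*+O_3.\tag{11}$$

The operator $\nabla u^*$ is skew-symmetric, and the normal part of $\nabla_uu^*$ is $h(u,u)$. Inserting (11) in (7) yields

$$D=|u|^2+|w-z|^2-\langle h(u,u),w+z\rangle-2\langle A(w,z),u\rangle+D_4(u,w,z)+O_5,\tag{12}$$

where $D_4$ is homogeneous of degree four and $D_4(0,w,z)=-\frac13R(w,z,z,w)$.

Let $N=|w|+|z|$ be small. The point of the orbit of $\operatorname{Exp}w$ nearest to $\operatorname{Exp}z$ is within $O(N)$ of $P$. By Lemma 7,

$$d_Q([\operatorname{Exp}w],[\operatorname{Exp}z])^2=\min_{u,\ k\in K}D(u,kw,z).$$

**Lemma 8.** *Let $(u,k)$ attain this minimum, and put $\tilde w=kw$. Then*

$$D(u,\tilde w,z)=|\tilde w-z|^2-q(\tilde w,z)+O(N^5),\tag{13}$$

$$\partial_zD(u,\tilde w,z)=2(z-\tilde w)-\partial_zq(\tilde w,z)+O(N^4).\tag{14}$$

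*Moreover, $D(u,\tilde w,z)\le|k'w-z|^2-q(k'w,z)+O(N^5)$ for every $k'\in K$.*

*Proof.* Since $|u|=O(N)$, the minimum in $u$ is interior. By (12),

$$0=\partial_uD=2u-2A(\tilde w,z)+O(N|u|)+O(N^3).$$

Hence $u=O(N^2)$, and then $u=A(\tilde w,z)+O(N^3)$. Substituting in (12) and in its $z$-derivative gives (13) and (14). For the last claim, evaluate (12) at the competitor $(A(k'w,z),k')$. ∎

### B.4 A lower bound on $\kappa$

**Lemma 9.** *If $V_1\ne0$, then $\omega_y\ge0$ on $V_1$ and $\kappa(y)\ge\kappa\ge\sqrt{2/\pi}$.*

*Proof.* The average over $K$ of any vector of $V_1$ is $0$. This gives $S(w,v)\ge0$ for $v\in V_1$. The function $y\mapsto\omega_y(v)$ is convex, $K$-invariant and independent of $y_0$. Averaging it over $K$ gives $\omega_y(v)\ge\omega(v)$.

The image of $K$ in $O(V_1)$ is a nontrivial compact Lie group, so it contains an element of some prime order $p$. If $p=2$, this element sends a unit vector $v$ to $-v$, and $\omega(v)\ge\mathbb E|\langle\xi,v\rangle|=\sqrt{2/\pi}$. If $p$ is odd, the orbit of some unit vector $v$ contains a regular $p$-gon centered at $0$. Polar coordinates in its plane give $\omega(v)\ge p\sin(\pi/p)/\sqrt{2\pi}\ge\sqrt{2/\pi}$. ∎

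## Appendix C. Proof of Theorem 1: law of the shapes

On $\Omega$, write $X=\Phi(sU,sW)$. We prove (2) and (3) for $\mathbb E'f(W)$, for every measurable $f$ with the stated bound, invariant or not. The theorem then follows from Lemma 7(3) and (9). As in [11], we integrate out the orbit by Laplace's method.

### C.1 First order

On $\Omega$, the density of $(U,W)$ is proportional to

$$\exp\big(-D(sU,sW,sy)/2s^2\big)\,\Theta(sU,sW,sy).$$

Here $\Theta(u,w,z)=\mathcal J(u,w)\,j^{\lambda-1}$, where $\mathcal J$ is the volume density of the chart. The factor $j$ is the Jacobian of the exponential map based at $\operatorname{Exp}z$, evaluated at the logarithm of $\Phi(u,w)$. It equals $1+O_2$.

The columns of $d\Phi$ at $(0,w)$ are values of Jacobi fields along $t\mapsto\operatorname{Exp}(tw)$. In a parallel frame they are

$$e+\nabla_we^*-\tfrac12R(e,w)w+O(|w|^3)\quad(e\in T),\qquad e-\tfrac16R(e,w)w+O(|w|^3)\quad(e\in V).$$

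For $e,e'\in T$ we have $\langle\nabla_we^*,e'\rangle=-h_w(e,e')$. The columns indexed by $V$ have no linear term. The expansion $\log\det(I+E)=\operatorname{tr}E-\frac12\operatorname{tr}E^2+O(|E|^3)$, together with (8), gives

$$\log\Theta(0,w,0)=-\langle H,w\rangle-\tfrac12|h_w|^2-\tfrac13\operatorname{Ric}_T(w)-\tfrac\lambda6\operatorname{Ric}(w,w)+O_3.\tag{15}$$

Put $\nu=1+|U|+|W|$. On $\Omega$ we have $\nu\le Cs^{-1/4}$, so $s\nu^3$ is bounded. By (12) and Taylor's formula, the density is proportional to

$$e^{-(|U|^2+|W-y|^2)/2}\Big(1+s\,p_1+s^2\big(p_2+\tfrac12p_1^2\big)+O(s^3\nu^9)\Big).$$

The polynomials $p_1,p_2$ have bounded coefficients. The second is $-\frac12D_4$ plus the quadratic part of $\log\Theta$. The first is

$$p_1=\tfrac12\langle h(U,U),W+y\rangle+\langle A(W,y),U\rangle-\langle H,W\rangle+l(U),$$

with $l$ linear.

The domain contains a ball of radius $cs^{-1/4}$. Extending the Gaussian integrals to the whole space therefore costs $O(s^\infty)$. The Gaussian average of $p_1$ over $U$ is $-\frac12\langle H,W-y\rangle$, which has mean zero in $W$. Normalizing gives (2).

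### C.2 Second order

Let $y=0$. We have $D(u,w,0)=d(\operatorname{Exp}w,\exp(-\hat u)P)^2$ and $D(0,w,0)=|w|^2$. By (7) and (11), the part of $D_4(U,W,0)$ that is quadratic in $U$ is $-\frac13R(U,W,W,U)$. Every other term of $D_4(U,W,0)$ is odd in $U$ or independent of $W$.

Using (15), the Gaussian averages over $U$ are

$$\mathbb E_U\,p_2=-\tfrac12|h_W|^2-\tfrac16\operatorname{Ric}_T(W)-\tfrac\lambda6\operatorname{Ric}(W,W)+\text{const},$$

$$\tfrac12\,\mathbb E_U\,p_1^2=\tfrac18\langle H,W\rangle^2+\tfrac14|h_W|^2+\text{const}.$$

Their sum is $\frac18\langle H,W\rangle^2-\frac12B(W)$ plus a constant. Normalizing centers this polynomial and gives (3). ∎

## Appendix D. Proof of Theorems 2 and 4: bias on the template shape

Theorem 2(a) is essentially the case $y=0$ of Theorem 4, so we prove them together. An expansion of $F$ with error $O(s^4)$ cannot by itself locate the minimizer to within $O(s^3)$. We therefore expand both $F$ and its first-order condition.

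### D.1 The Fréchet function and its first-order condition

The triangle inequality in $L^2$ gives $d_Q([Y],[\hat Y])\le2F(Y)^{1/2}=O(s)$. Hence $b=s\zeta$ with $\zeta$ bounded.

For any bounded $\zeta$, apply Lemma 8 to $w=sW$ and $z=s\zeta$, with a minimizer chosen measurably in $W$. Put

$$\tilde W=\tilde w/s,\qquad \Gamma=S(W,\zeta)-\langle\tilde W,\zeta\rangle=S(W,\zeta_1)-\langle\tilde W,\zeta_1\rangle .$$

If $k'$ attains $S(W,\zeta)$, then (13) and the last claim of Lemma 8 give

$$0\le2\Gamma\le s^2\big(q(\tilde W,\zeta)-q(k'W,\zeta)\big)+O\big(s^3(1+|W|)^5\big).\tag{16}$$

In particular $\mathbb E'\Gamma=O(s^2)$.

Let $\mu=\mathbb E'W_0$ and $F_s(\zeta)=s^{-2}F(\operatorname{Exp}s\zeta)$. By (13) and (9),

$$F_s(\zeta)=c_s+|\zeta_0-\mu|^2+|\zeta_1|^2-2\,\mathbb E'S(W,\zeta_1)+\mathbb E'\big[2\Gamma-s^2q(\tilde W,\zeta)\big]+O(s^3),\tag{17}$$

where $c_s$ does not depend on $\zeta$.

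Now take $\zeta=b/s$ and freeze the minimizers $(u,\tilde w)$. The smooth function $z\mapsto\mathbb E'D(u,\tilde w,z)$ dominates the contribution of $\Omega$ to $F(\operatorname{Exp}z)$, with equality at $z=b$. By (9), the contribution of $\Omega^c$ has Lipschitz constant $O(s^\infty)$ near $b$. Since $b$ minimizes $F$, the gradient of the smooth function at $b$ is $O(s^\infty)$. By (14),

$$\zeta=\mathbb E'\tilde W+\frac{s^2}2\,\mathbb E'\partial_zq(\tilde W,\zeta)+O(s^3).\tag{18}$$

This argument does not require the registration to be unique or $F$ to be differentiable.

### D.2 The terms of order $\sigma$ and $\sigma^2$

Since $H\in V_0$, the centered variable $\langle H,\xi\rangle$ is independent of $\xi_1$. So (2) gives

$$\mu=y_0-\tfrac s2H+O(s^2),\qquad \mathbb E'S(W,\zeta_1)=\omega_y(\zeta_1)+O(s^2).$$

We have $\tilde W_0=W_0$. Projecting (18) on $V_0$ therefore yields

$$\zeta_0=y_0-\tfrac s2H+O(s^2).$$

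This completes the proof when $V_1=0$.

Otherwise write $\zeta_1=tv$ with $t\ge0$ and $|v|=1$. Let $v'$ be a unit maximizer of $\omega_y$, and compare $\zeta$ with $\mu+\kappa(y)v'$ in (17):

$$\big(t-\omega_y(v)\big)^2+\kappa(y)^2-\omega_y(v)^2\le Cs^2 .$$

By Lemma 9, $\kappa(y)-\omega_y(v)=O(s^2)$ and $t=\kappa(y)+O(s)$. In particular $t$ is bounded away from zero.

To improve the estimate of $t$, take the inner product of (18) with $v$:

$$t=\mathbb E'S(W,v)-\frac{\mathbb E'\Gamma}t+\frac{s^2}2\,\mathbb E'\langle\partial_zq(\tilde W,\zeta),v\rangle+O(s^3).\tag{19}$$

Hence $t=\omega_y(v)+O(s^2)=\kappa(y)+O(s^2)$. Undoing the rescaling proves Theorem 4 and (4).

For singular $P$ and $y=0$, note that $H$ is bounded in the rescaled metric, by Lemma 7. Thus $|\zeta|^2=t^2+O(s^2)$, which gives the last claim of Theorem 2(a).

### D.3 The term of order $\sigma^3$

Fix a singular $Y=P$. Take a sequence $s\to0$ along which $v\to v_*$. By D.2, $v_*\in\mathcal V$ and $\zeta\to\kappa v_*$.

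The convex function $S(\cdot,v_*)$ is differentiable at almost every $W$. At such a point, its gradient equals $k^{-1}v_*$ for every maximizing $k$. The maximizer is therefore unique up to left multiplication by $K_{v_*}$. By $K$-invariance of $q$, the quantities $q(W^{v_*},v_*)$ and $[\partial_zq(W^{v_*},v_*)]_0$ are well defined.

Fix such a $W$. By (16), $\Gamma\to0$. So every limit point of $\tilde W$, and likewise of $k'W$, maximizes $\langle\cdot,v_*\rangle$ on $KW$. Since $q$ is quadratic in its second argument,

$$q(\tilde W,\zeta)\to\kappa^2q(W^{v_*},v_*),\qquad q(k'W,\zeta)\to\kappa^2q(W^{v_*},v_*),$$

$$\langle\partial_zq(\tilde W,\zeta),v\rangle\to2\kappa\,q(W^{v_*},v_*),\qquad [\partial_zq(\tilde W,\zeta)]_0\to\kappa\,[\partial_zq(W^{v_*},v_*)]_0 .$$

Using (16) again, $\Gamma/s^2\to0$.

All these functions of $W$ are bounded by a fixed polynomial in $|W|$. By Appendix C we may replace the law of $W$ by that of $\xi$, at a cost $O(s)$. Dominated convergence then gives convergence of their expectations.

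By (3), parity, and the independence of $\xi_0$ and $\xi_1$,

$$\mu=-\tfrac s2H+O(s^3),\qquad \mathbb E'S(W,v)=\omega(v)-\tfrac{s^2}2\beta(v_*)+o(s^2).$$

Put $\Psi=\kappa\beta-\kappa^2\gamma$. Then (17) becomes

$$F_s(\zeta)=c_s+|\zeta_0-\mu|^2+\big(t-\omega(v)\big)^2-\omega(v)^2+s^2\Psi(v_*)+o(s^2).$$

The same computation applies to the competitor $\mu+\kappa v'$ for any $v'\in\mathcal V$. It gives the value $c_s-\kappa^2+s^2\Psi(v')+o(s^2)$. By minimality,

$$0\le\kappa^2-\omega(v)^2\le s^2\big(\Psi(v')-\Psi(v_*)\big)+o(s^2).$$

Thus $v_*$ minimizes $\Psi$ on $\mathcal V$. Taking $v'=v_*$ gives $\omega(v)=\kappa-o(s^2)$. By compactness of the sphere, this last estimate holds without passing to a subsequence.

Finally, (19) and the projection of (18) on $V_0$ give

$$t=\kappa+s^2\big(\kappa\gamma(v_*)-\tfrac12\beta(v_*)\big)+o(s^2),\qquad \zeta_0=-\tfrac s2H+s^2\kappa\,\tau(v_*)+o(s^2).$$

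This is (5). ∎

### D.4 Proof of Corollary 5

Start with $P_n=Y_n$. If $\rho(P_n)/\sigma_n$ is unbounded, pass to a subsequence along which it tends to infinity, and stop. Otherwise replace $P_n$ by a point at distance $O(\sigma_n)$ with strictly larger isotropy group, and repeat.

A compact Lie group is not conjugate to a proper subgroup of itself, and a compact neighborhood of $\mathcal C$ meets finitely many orbit types. So the process stops after finitely many steps. Let $\sigma_ny_n$ be a shortest normal vector at $P_n$ representing $[Y_n]$. Then $y_n$ is bounded.

Pass to a subsequence along which the slice representations are isomorphic to a single $(K,V)$, with $y_n\to y$ and $v_n\to v$. The function $\omega_y(v)$ is jointly continuous. So Theorem 4 shows that $b_n/\sigma_n$ converges to $y_0+\kappa(y)v$, which is a Fréchet mean of $y+\xi$ in $V/K$. Lemma 8 gives the limit of the distances. ∎

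## Appendix E. Proof of Theorem 3: principal templates

### E.1 Existence of the expansion

Here $K$ acts trivially on $V$. By Lemma 7, the chart coordinate $w$ is constant on orbits, and it defines normal coordinates on $Q$ at $[Y]$. By (12) and the implicit function theorem, the squared distance $D_Q(w,z)=\min_uD(u,w,z)$ is smooth on a uniform ball, with uniformly bounded derivatives.

Let $\chi$ be a fixed smooth radial cutoff on $T_YM$, with small support and equal to $1$ near $0$. For a standard Gaussian vector $\eta$ in $T_YM$, put

$$\mathcal F(z,s)=\frac{\mathbb E\big[(\chi j^\lambda)(s\eta)\,D_Q(w(\operatorname{Exp}s\eta),z)\big]}{\mathbb E\big[(\chi j^\lambda)(s\eta)\big]} .$$

Near $(0,0)$ this function is smooth and even in $s$, with uniformly bounded derivatives. Also $\mathcal F(z,0)=|z|^2$. By the implicit function theorem, $\mathcal F(\cdot,s)$ has a unique critical point $z(s)$ near $0$. This point is smooth and even in $s$, with uniformly bounded derivatives and $z(0)=0$.

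By (9), $F(\operatorname{Exp}z)-\mathcal F(z,s)$ has Lipschitz constant $O(s^\infty)$ near $0$. Hence $\partial_z\mathcal F(b,s)=O(s^\infty)$. Since $\partial_z^2\mathcal F\ge I$ near the origin, $b=z(s)+O(s^\infty)$. Taylor's formula for $z(s)$ gives the expansion and its uniform remainder. Theorem 2 gives $b^{(2)}=-H/2$.

### E.2 The term of order $\sigma^4$

Apply (7) in $Q$. Since $\partial_zD_Q(w,0)=-2w$ exactly,

$$\partial_zD_Q=2(z-w)-\tfrac13\partial_zR^Q(w,z,z,w)+O\big(|z|(|w|+|z|)^3\big).$$

Take expectations at $z=b=-\frac{s^2}2H+O(s^4)$. By Theorem 1, $\mathbb E'ww^{\mathsf T}=s^2I+O(s^3)$, so

$$b=\mathbb E'w-\tfrac{s^4}6\operatorname{Ric}^QH+O(s^5).\tag{20}$$

Let $\psi$ be a smooth function on a Riemannian manifold, and let $\tilde\Delta$ be the Euclidean Laplacian in normal coordinates. At the origin, the formula of Gray and Willmore [5] reads

$$\tilde\Delta^2\psi=\Delta^2\psi+\tfrac23\langle\operatorname{Ric},\nabla^2\psi\rangle+\tfrac13\langle\nabla\operatorname{Scal},\nabla\psi\rangle .\tag{21}$$

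For $\lambda=0$, Gaussian moments give $\mathbb E'\psi(X)=\psi+\frac{s^2}2\Delta\psi+\frac{s^4}8\tilde\Delta^2\psi+O(s^5)$. By (8) and the contracted Bianchi identity, the weight $j^\lambda$ adds

$$-\tfrac{\lambda s^4}6\big(\langle\operatorname{Ric},\nabla^2\psi\rangle+\langle\nabla\operatorname{Scal},\nabla\psi\rangle\big).$$

Applying this to the components of $w$ gives

$$\mathbb E'w=\frac{s^2}2\Delta w+s^4\Big(\frac{\Delta^2w}8+\frac{1-2\lambda}{12}\langle\operatorname{Ric},\nabla^2w\rangle+\frac{1-4\lambda}{24}\nabla\operatorname{Scal}\Big)+O(s^5).\tag{22}$$

On invariant functions, $\Delta$ acts as $\Delta^Q-\nabla^Q_H$. Let $x$ be a normal coordinate of $Q$. Its symmetrized covariant derivatives of order at least two vanish at the origin. By the Ricci identity and (21), we have at the origin, with all operators taken in $Q$,

$$\nabla^2x=0,\qquad \nabla\Delta x=-\tfrac23\operatorname{Ric}\nabla x,\qquad \Delta^2x=-\tfrac13\langle\nabla\operatorname{Scal},\nabla x\rangle .$$

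The identity $\Delta\nabla x=\nabla\Delta x+\operatorname{Ric}\nabla x$ then gives $\Delta\langle H,\nabla x\rangle=\langle\Delta H+\frac13\operatorname{Ric}H,\nabla x\rangle$ there. Expanding $(\Delta^Q-\nabla_H^Q)^2x$, we obtain on $M$ at $Y$

$$\Delta w=-H,\qquad \Delta^2w=\nabla^Q_HH-\Delta^QH+\tfrac13\operatorname{Ric}^QH-\tfrac13\nabla^Q\operatorname{Scal}^Q .$$

Substituting in (22) and (20) gives (6). ∎
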